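# faint generic hints suffice to learn step-by-step reasoning with a linear state

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadgir, Balasubramanian and Chaudhari argue that step-by-step reasoning can be learned from few samples when traces display their state often. We prove that, for tasks with a linear state, the state need not be displayed at all.

In these tasks, each of $T$ operations is drawn uniformly from $V$ choices and multiplies a hidden $d$-dimensional vector by an unknown matrix. The matrices are arbitrary, provided that the state and their products are polynomially bounded in mean square. This covers deterministic and probabilistic automata, and tasks with exponentially many states such as shuffling.

Suppose that, at least once every $k$ steps, the trace shows one noisy bit whose bias is an unknown linear function of the state. Suppose also that these functions receive independent random perturbations of inverse-polynomial size. Then an efficient algorithm learns to predict the final answer from $V^{(k+1)/2}\,\mathrm{poly}(T,d,\log V)$ traces. It also finds features from which the hidden state at each intermediate hint can be read linearly. The leading factor is the square root of the number of edges in the De Bruijn graph of order $k$, even when the answer depends on the whole trace. Under the noisy $k$-XOR conjecture, no efficient algorithm has exponent below $k/2$.

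The proof shows that the tangent space of a model fitted to one generic function of the state captures all the other linear functions. Its errors add along the trace instead of compounding.

## 1 introduction

A model that reasons must keep track of a state, such as the current form of an equation or the locations of objects in a story. How much of this state must the training data show?

Nadgir et al. (2026) propose an answer. If the next token depends on only the last $c$ tokens, then traces are paths in a De Bruijn graph, and learning its edges is enough. Writing out the state every $k$ operations creates this structure. In their experiments, the number of samples grows as a power of the number of edges, and accuracy falls as $k$ grows. Their transformers also fail to exploit structure that is only implicit. Yet they observe that real traces often do not spell out a state. This leaves open whether reasoning can be learned efficiently from tokens that are merely correlated with the state.

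In the worst case this is believed to be impossible, because a hidden state can compute a noisy parity (Mossel and Roch, 2006). Known algorithms avoid this obstacle by enumerating discrete states, by assuming that a short window of observations reveals the state, or by querying inputs of their choice. We show that it is enough for the correlations to be generic.

We study tasks whose state is a vector that each operation updates linearly, with mean-square bounded products. The operations come from a known distribution. A *hint* is one noisy bit whose bias is a linear function of the state, and we call that function its *readout*.

A hint exposes only one of the $d$ coordinates of the state, and the next operations may use any of the others. Our key technical argument is that the missing coordinates can be found by changing one step of a model fitted to the hint.

**1. Learning to reason step-by-step is sample efficient when traces carry faint generic hints.** Suppose hints are at most $k$ steps apart and their readouts are independently perturbed. We learn the task from $V^{(k+1)/2}$ traces times a polynomial whose degree does not depend on $k$ (Theorem 1). The initial state and the transitions are worst-case and are not perturbed. We assume no mixing, observability or condition number.

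**2. The interval between hints determines the exponent of the sample complexity.** The theorem covers tasks in which no context shorter than the whole trace predicts the answer (Proposition 2). A standard reduction shows that its exponent is within $1/2$ of optimal, under the noisy $k$-XOR conjecture (Proposition 3). The power law is thus governed by the interval $k$, whatever the context length $c$.

**3. Additional structure allows weaker supervision.** If the state has no rare directions, one perturbed readout can serve for all hints (Theorem 4). If the transitions do not vary with time and the state depends on only the last $c$ operations, then final answers to $c$ independently perturbed questions suffice. The cost is then polynomial in $c$, although the De Bruijn graph has $V^{c+1}$ edges (Corollary 5).

## 2 learning to reason step-by-step is sample efficient when traces carry faint generic hints

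Let $V\ge2$, and let the operations $x_1,\dots,x_T$ be independent and uniform in $[V]$. The hidden state starts at $b_0\in\mathbb R^d$ and evolves by
$$b_t=A_{t,x_t}\,b_{t-1}.$$
We assume that for some $K\ge1$, all $0\le i\le t\le T$ and all $u\in\mathbb R^d$,
$$\mathbb E|b_t|^2\le K^2,\qquad \mathbb E\,|A_{t,x_t}\cdots A_{i+1,x_{i+1}}u|^2\le K^2|u|^2. \tag{1}$$
The following tasks satisfy (1) with $K=\sqrt d$.

- **Automata.** Take a deterministic or probabilistic automaton with $d$ states. The vector $b_t$ is the law of its state given the operations.
- **Shuffling.** Operations permute $m$ objects, and $b_t$ is the permutation matrix. There are $m!$ states, but $d=m^2$.
- **Stories.** Operations overwrite or copy $m$ variables with $s$ values each. There are $s^m$ states, but $d=ms+1$.

Fix checkpoints $0=t_0<t_1<\dots<t_J=T$ with $t_j-t_{j-1}\le k$. At checkpoint $j$, the trace contains a bit $y_j\in\{-1,1\}$ with
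$$\mathbb E[y_j\mid x_1,\dots,x_{t_j}]=\langle \ell_j,b_{t_j}\rangle,\qquad |\ell_j|\le K. \tag{2}$$
The last bit $y_J$ is the answer.

For $0<\sigma\le1$, call a readout *$\sigma$-smoothed* if its coordinates are independent and each has density at most $1/\sigma$. An example is an adversarial vector plus uniform noise from $[0,\sigma]^d$, as in smoothed analysis (Spielman and Teng, 2004). The adversarial vector may be zero, so hints may be nearly fair coins. Readouts are drawn once, before the data, and (2) must hold for every outcome.

The learner knows the checkpoints and the parameters $V,d,K,\sigma$. It does not know $b_0$, the matrices or the readouts. We count time in real arithmetic, with eigendecompositions at polynomial cost. All proofs are in Appendix A.

**Theorem 1.** *Assume (1) and (2). Let $\ell_1,\dots,\ell_J$ be independent, and let $\ell_1,\dots,\ell_{J-1}$ be $\sigma$-smoothed. For $\varepsilon,\delta\in(0,1)$, there is an algorithm that uses*
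$$n=V^{(k+1)/2}\cdot\mathrm{poly}(T,d,K,1/\sigma,1/\varepsilon,1/\delta,\log V)$$
*independent traces and time $\mathrm{poly}(n)$. With probability at least $1-\delta$ over the readouts and the data, it returns the following functions, each computable in time $\mathrm{poly}(n)$.*

*(i) A predictor $\hat y$ with $\mathbb E\,(\hat y(x)-\langle\ell_J,b_T\rangle)^2\le\varepsilon$.*

*(ii) For each $j$ such that $\ell_j$ is $\sigma$-smoothed, a feature map $\Phi_j$ such that some matrix $M_j$ satisfies*
$$\mathbb E\,|b_{t_j}-M_j\Phi_j(x_1,\dots,x_{t_j})|^2\le\varepsilon.$$

The final readout need not be smoothed, so the function to be learned is an arbitrary member of the class. The algorithm reads only one hint per trace. The data may therefore also be problems of lengths $t_1,\dots,t_J$, each with a one-bit answer.

Here is the intuition. Suppose we have features whose span contains the state at one checkpoint. Multiplying them by all functions of the next $k$ operations gives features for the next checkpoint. This multiplies their number by $V^k$, so most must be discarded. Keeping only the features that predict the hint would lose coordinates that matter later.

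Cut the sequence of operations at some position. A readout $\ell$ then defines a matrix $H(\ell)$, indexed by prefixes and suffixes, which is linear in $\ell$. A generic member of a linear space of matrices has maximal rank. By a classical observation (Flanders, 1962), every other member maps its kernel into its image. Every other readout is therefore a sum of two kinds of terms:

- a prefix function of $H(\ell)$ times an arbitrary suffix function;
- an arbitrary prefix function times a suffix function of $H(\ell)$.

Imposing this at all cuts leaves a space of polynomial dimension, spanned by the products
$$(\text{prefix function of the hint})\times(\text{function of one operation})\times(\text{suffix function of the hint}).$$
This is the tangent space of the tensor-train model of the hint. We use it as the new feature space.

The difficulty is stability. If each checkpoint multiplied the existing error by even a constant, we would need exponentially many samples. Lemma 7 shows that the old squared error is carried forward with coefficient exactly one, plus a term that can be made polynomially small. It rests on a version of Flanders's observation that is independent of dimension and rank (Lemma 6).

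**Remark (Operations may follow a known graph).** Suppose the operations are generated by a known random walk on $N$ nodes, where the current node is determined by the previous node and operation. Paths in a known De Bruijn DAG, padded to equal length, are an example. Let each node have its own matrices and its own independently smoothed readouts, and let (1) hold from every node. Then Theorem 1 holds with an extra factor $\mathrm{poly}(N)$. Appendix A.1 gives the reduction.

## 3 the interval between hints determines the exponent of the sample complexity

Hints do not work by making the traces local.

**Proposition 2.** *For every $T\ge2$, there is a task satisfying the hypotheses of Theorem 1 with $V=2$, $d=K=k=1$ and $\sigma=T^{-2}$ that has the following property. The operations determine the answer. However, a predictor that sees all intermediate hints and every operation except the first has accuracy at most $\frac12+\frac1{2T}$.*

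In contrast, the dependence on $k$ appears unavoidable. In *noisy $k$-XOR*, a secret $z\in\{-1,1\}^V$ is chosen uniformly. A sample is a uniform $x\in[V]^k$ with the label $z_{x_1}\cdots z_{x_k}$, flipped with probability $1/4$.

The standard conjecture concerns fixed $k\ge3$ and $\gamma>0$. It says that no $\mathrm{poly}(V)$-time algorithm distinguishes $V^{k/2-\gamma}$ such samples from uniformly labeled ones with constant advantage. It goes back to Feige (2002) and Alekhnovich (2003); see Kothari et al. (2017) for evidence.

**Proposition 3.** *Assume this conjecture, and fix $k\ge3$ and $0<\gamma<k/2$. No $\mathrm{poly}(V)$-time algorithm achieves conclusion (i) with $\varepsilon=\delta=1/100$ from $V^{k/2-\gamma}$ traces. This holds even for $T=k$ and $d=K=1$, where the label is a noisy copy of the entire state.*

This reduction is well known in tensor completion (Barak and Moitra, 2016). Under the conjecture, the worst-case cost of efficient learning thus lies between the square root of the number of nodes of the De Bruijn graph $B(V,k)$ and the square root of its number of edges, up to the stated factors.

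## 4 additional structure allows weaker supervision

Theorem 1 uses a fresh perturbation at each checkpoint. We can replace this by a condition on the state.

**Theorem 4.** *Assume (1) and (2). Let each of $\ell_1,\dots,\ell_{J-1}$ be $\sigma$-smoothed, with arbitrary dependence among the readouts. In particular, they may all be equal. Suppose that, for $1\le j<J$, every nonzero eigenvalue of $\mathbb E\,b_{t_j}b_{t_j}^\top$ is at least a known $\lambda\in(0,1]$. Then the conclusions of Theorem 1 hold with*
$$n=V^{k+1}\cdot\mathrm{poly}(T,d,K,1/\sigma,1/\lambda,1/\varepsilon,1/\delta).$$

The condition says only that the directions visited by the state are not visited too weakly. It does not require any window of hints to reveal them.

When the task itself has De Bruijn structure, the intermediate hints can be dropped. Ignoring the beginning of a story produces a sample of a shorter task.

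**Corollary 5.** *Assume (1), and let $A_{t,a}=A_a$ for all $t$. Suppose that, for every $t\ge c$, the state $b_t$ is a fixed function of the last $c$ operations. Each example consists of $T\ge c$ uniform operations, a uniform question $q\in[Q]$, and a one-bit answer with mean $\langle\ell_q,b_T\rangle$. Let $\ell_1,\dots,\ell_Q$ be independent and $\sigma$-smoothed, with norms at most $K$. Then*
$$n=V^{(\lceil c/Q\rceil+1)/2}\cdot\mathrm{poly}(c,Q,d,K,1/\sigma,1/\varepsilon,1/\delta,\log V)$$
*examples and time $\mathrm{poly}(n)$ suffice for the following. With probability at least $1-\delta$, the learner predicts the mean answer to every question with mean squared error at most $\varepsilon$, on uniform sequences of every length at least $c$.*

For $Q\ge c$, the cost is nearly linear in $V$ and polynomial in $c$. The questions need not span the state space, since $Q$ may be much smaller than $d$.

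## 5 related work and discussion

**Learning from intermediate steps.** Wies et al. (2023), Malach (2024) and Joshi et al. (2025) show that a complete chain of thought can make hard functions efficiently learnable. There, as in Nadgir et al. (2026), each step is computed from visible tokens. Our hints are too noisy to serve as inputs, so the learner must rebuild the state itself.

**Learning automata and hidden states.** The closest precedent is due to Freund et al. (1997). They learn deterministic automata with worst-case transitions and random state labels from labels seen along random walks. Their method identifies individual states, so its cost is polynomial in the number of states. Theorem 1 is an analogue for hidden vectors, with a cost polynomial in the dimension. It also allows probabilistic transitions. Cheng (2026) learns automata with random transitions and arbitrary labels from one label per word, which is the complementary source of randomness.

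Spectral methods require well-conditioned matrices of short-window statistics (Mossel and Roch, 2006; Hsu et al., 2012). Bhaskara et al. (2019) obtain such conditioning by smoothing, for sparse transitions and high-dimensional observations. The regression used for partially observed bilinear systems by Sattar et al. (2025) has a number of features exponential in the history length. Queries remove the need for such assumptions (Beimel et al., 2000; Liu and Moitra, 2025). Our learner uses only random traces.

**Tensor trains.** The sweeps we use come from Oseledets (2011), and the tangent space from Holtz et al. (2012). Estimating Gram matrices from products of distinct samples is a known route to square-root rates in tensor completion (Montanari and Sun, 2018). Applied to the final answer alone, such methods need on the order of $V^{T/2}$ samples. The new ingredients here are Lemmas 6 and 7, and their use to carry an unobserved state from one checkpoint to the next.

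**What remains open.** Our algorithm is spectral, and its polynomial factors have large degree. It does not explain what gradient descent on a transformer finds, so it does not contradict the experiments of Nadgir et al. It shows that the need for an explicit state is not a computational barrier for these tasks. We do not treat nonlinear updates, or operations chosen by an unknown policy that sees the hidden state. We also leave open whether Theorem 4 holds without the eigenvalue condition, and whether the remaining factor $\sqrt V$ can be removed.

## A mathematical results about generic hints

### A.1 the feature space of a hint

Let $\mathcal H_{i,m}=(\mathbb R^V)^{\otimes(m-i)}$ be the space of real functions of $x_{i+1},\dots,x_m$, with the Euclidean norm. In particular, $\mathcal H_{i,i}=\mathbb R$. We write $P_U$ for the orthogonal projection onto $U$, and $g(\varphi,\cdot)$ for the contraction of a tensor $g$ with $\varphi$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms.

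Let $p(x)=V^{-t}$ be the probability of a prefix $x$ of length $t$. Put
$$F_t(x)=\sqrt{p(x)}\,b_t(x),\qquad B_{t,a}=A_{t,a}/\sqrt V,\qquad F_t^u=\langle u,F_t(\cdot)\rangle\in\mathcal H_{0,t}.$$
For a string $w$ occupying a given interval of positions, let $B_w$ be the corresponding product of matrices. Then (1) gives, for every interval,
$$F_t(x)=B_{t,x_t}F_{t-1}(x),\qquad \sum_x|F_t(x)|^2\le K^2,\qquad \sum_w|B_wu|^2\le K^2|u|^2. \tag{3}$$

From a trace with prefix $x$ of length $t_j$, form the vector $Z=y_je_x/\sqrt{p(x)}\in\mathcal H_{0,t_j}$, where $e_x$ is a standard basis vector. By (2),
$$\mathbb EZ=f_j:=F_{t_j}^{\ell_j},\qquad \mathbb E\langle h,Z\rangle^2\le\|h\|^2\quad\text{for all }h. \tag{4}$$
Hence $\|f_j\|\le1$, and $\mathbb E\|P_UZ\|^2\le\dim U$ for every subspace $U$. Since $y_j$ is a bit, the law of $Z$ depends on the readouts only through $\ell_j$.

These are the only properties of the data that the proof of Theorem 1 uses. For the remark in Section 2, let $q_t$ be the current node and $p$ the known law of the walk. Take $F_t(x)=\sqrt{p(x)}\,e_{q_t}\otimes b_t(x)$ and concatenate the readouts of the nodes. By Cauchy–Schwarz over the starting node, (3), (4) and the bound on the readouts hold with $Nd$ and $\sqrt NK$ in place of $d$ and $K$.

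Fix $\tau\in(0,1)$ and put $r=\lceil16/\tau^2\rceil$. A *$\tau$-skeleton* of $g\in\mathcal H_{0,t}$ is a collection of orthogonal decompositions
$$L_{i-1}\otimes\mathbb R^V=L_i\oplus D_i\subseteq\mathcal H_{0,i},\qquad \mathbb R^V\otimes R_m=R_{m-1}\oplus D'_m\subseteq\mathcal H_{m-1,t}$$
for $1\le i,m\le t$, starting from $L_0=R_t=\mathbb R$. We require that:

- every $L_i$ and $R_i$ has dimension at most $r$;
- $\|g(\varphi,\cdot)\|\le\tau$ for every unit $\varphi\in D_i$;
- $\|g(\cdot,\psi)\|\le\tau$ for every unit $\psi\in D'_m$.

The *feature space* of the skeleton is
$$U=L_t\oplus\bigoplus_{i=1}^tD_i\otimes R_i,\qquad \dim U\le 2Tr^2V.$$
Iterating the two decompositions gives
$$\mathcal H_{0,t}=L_t\oplus\bigoplus_iD_i\otimes\mathcal H_{i,t},\qquad \mathcal H_{i,t}=R_i\oplus\bigoplus_{m>i}\mathcal H_{i,m-1}\otimes D'_m. \tag{5}$$
Consequently,
$$U^\perp=\bigoplus_{1\le i<m\le t}D_i\otimes\mathcal H_{i,m-1}\otimes D'_m. \tag{6}$$

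### A.2 one generic readout protects all the others

**Lemma 6.** *Let $G_0,G$ be three-way tensors over finite-dimensional Euclidean spaces, with $\|G\|\le K$. Put $G_s=G_0+sG$, and let $\tau,v>0$. Call $s\in\mathbb R$ bad if there are unit vectors $\varphi,\psi$ with*
$$\|G_s(\varphi,\cdot,\cdot)\|\le\tau,\qquad\|G_s(\cdot,\cdot,\psi)\|\le\tau,\qquad\|G(\varphi,\cdot,\psi)\|\ge v.$$
*The bad set has Lebesgue measure at most $10^4\,\tau K^2/v^3$.*

*Proof.* The bad set is closed, by compactness of the unit spheres. It is empty if $v>K$, so assume $v\le K$. Put
$$h=16\tau/v,\qquad q=\lfloor64K^2/v^2\rfloor+1\le65K^2/v^2.$$

Suppose that $s_1<\dots<s_{4q}$ are bad, with consecutive gaps at least $h$. Let $\varphi_a,\psi_a$ be witnesses for $s_a$, and choose a unit $\chi_a$ with $G(\varphi_a,\chi_a,\psi_a)\ge v$. Define a $4q\times4q$ matrix by
$$\Gamma_{ab}=G(\varphi_a,\chi_b,\psi_b).$$
For $a\ne b$,
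$$(s_a-s_b)\Gamma_{ab}=G_{s_a}(\varphi_a,\chi_b,\psi_b)-G_{s_b}(\varphi_a,\chi_b,\psi_b).$$
Both terms have absolute value at most $\tau$, so $|\Gamma_{ab}|\le v/(8|a-b|)$. The off-diagonal part $\Gamma^\circ$ therefore satisfies
$$\|\Gamma^\circ\|_F^2\le4q\cdot\frac{v^2}{64}\cdot\frac{\pi^2}3<\frac{qv^2}4.$$
Let $\mathrm{sv}_i$ denote the $i$-th largest singular value. Since $\mathrm{sv}_q(M)\le\|M\|_F/\sqrt q$ for every matrix $M$, we get $\mathrm{sv}_q(\Gamma^\circ)<v/2$.

Next, factor $\Gamma=XGY$. Here $G$ is flattened along its first index, $X$ has rows $\varphi_a$, and $Y$ has columns $\chi_b\otimes\psi_b$. These rows and columns are unit vectors, so $\mathrm{sv}_q(X),\mathrm{sv}_q(Y)\le2$. Also $\mathrm{sv}_q(G)\le K/\sqrt q<v/8$. Applying $\mathrm{sv}_{i+j-1}(MM')\le\mathrm{sv}_i(M)\,\mathrm{sv}_j(M')$ twice gives $\mathrm{sv}_{3q-2}(\Gamma)<v/2$. By Weyl's inequality,
$$\mathrm{sv}_{4q-3}(\Gamma-\Gamma^\circ)\le\mathrm{sv}_{3q-2}(\Gamma)+\mathrm{sv}_q(\Gamma^\circ)<v.$$
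But $\Gamma-\Gamma^\circ$ is diagonal with all $4q$ entries at least $v$, a contradiction.

A maximal $h$-separated subset of the bad set thus has fewer than $4q$ points. Intervals of radius $h$ around these points cover the bad set. Its measure is at most $8qh\le8320\,\tau K^2/v^3$. ∎

For $\eta,\delta\in(0,1)$, set
$$v=\frac{\eta}{T^2d^3K^3},\qquad \tau=\frac{\delta\sigma v^3}{3\cdot10^4\,T^3dK^2}. \tag{7}$$

**Lemma 7.** *Let $\Pi$ be a fixed orthogonal projection on $\mathcal H_{0,t}$, and let $\ell$ be $\sigma$-smoothed. With probability at least $1-\delta/(3T)$, the feature space $U$ of every $\tau$-skeleton of $\Pi F_t^\ell$ satisfies*
$$\|(I-P_U)F_t^u\|^2\le\|(I-\Pi)F_t^u\|^2+\eta|u|^2\qquad\text{for all }u\in\mathbb R^d.$$

*Proof.* Fix $1\le i<m\le t$ and a standard basis vector $e$ of $\mathbb R^d$. View tensors as elements of $\mathcal H_{0,i}\otimes\mathcal H_{i,m-1}\otimes\mathcal H_{m-1,t}$. Condition on all coordinates of $\ell$ except $s=\langle\ell,e\rangle$. Then $\Pi F_t^\ell=G_0+sG$, where $G=\Pi F_t^e$ has norm at most $K$.

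By Lemma 6, $s$ is bad with probability at most $10^4\tau K^2/(\sigma v^3)$. There are at most $T^2d$ triples $(i,m,e)$. By (7), with probability at least $1-\delta/(3T)$ none of them gives a bad value. Assume this event, and take any skeleton.

For unit $\varphi\in D_i$ and $\psi\in D'_m$, the first two inequalities in Lemma 6 hold. The third must therefore fail. Writing $P_{im}$ for the projection onto the $(i,m)$ summand of (6), we obtain
$$|\langle\Pi F_t^e,\;P_{im}(\alpha\otimes\beta\otimes\gamma)\rangle|\le v\,\|\alpha\|\,\|\beta\|\,\|\gamma\| \tag{8}$$
for every product tensor.

Expanding the state after steps $i$ and $m-1$ gives $F_t^u=\sum_{a,b=1}^d\alpha_a\otimes\beta_{ab}\otimes\gamma_b$, where
$$\alpha_a=F_i^{e_a},\qquad\beta_{ab}(w)=e_b^\top B_we_a,\qquad\gamma_b(w')=u^\top B_{w'}e_b.$$
By (3), these have norms at most $K$, $K$ and $K|u|$.

Write $f=F_t^u$ and $f^\perp=(I-P_U)f=\sum_{i<m}P_{im}f$. Sum (8) over the $d^2$ product terms, the at most $T^2/2$ pairs $(i,m)$, and the coordinates of $u$. This gives
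$$|\langle\Pi f,f^\perp\rangle|\le\sqrt d\,|u|\cdot\tfrac12T^2\cdot d^2\cdot vK^3|u|\le\tfrac12\eta|u|^2.$$
Finally,
$$\|f^\perp\|^2=\langle f-\Pi f,f^\perp\rangle+\langle\Pi f,f^\perp\rangle\le\tfrac12\|f-\Pi f\|^2+\tfrac12\|f^\perp\|^2+|\langle\Pi f,f^\perp\rangle|. \tag{9}$$
Rearranging proves the lemma. ∎

### A.3 a skeleton can be computed from few samples

We use the following consequence of Theorem I of Tropp (2016). Let $\bar X$ be the mean of $n$ independent copies $X_i$ of a random matrix $X$ with $D$ rows and columns in total. Put $\nu(X)=\max(\|\mathbb EXX^\top\|_{\rm op},\|\mathbb EX^\top X\|_{\rm op})$. Then
$$\mathbb E\|\bar X-\mathbb EX\|_{\rm op}^2\lesssim\log^2(2D)\left(\frac{\nu(X)}n+\frac{\mathbb E\max_i\|X_i\|_{\rm op}^2}{n^2}\right), \tag{10}$$
where $\lesssim$ hides an absolute constant.

**Lemma 8.** *Let $W$ be a random $m_1\times m_2$ matrix with mean $G$. Suppose that $\|W\|_F^2\le\Delta$ always, that $m_1^2\le\Delta$, and that $\mathbb E\langle H,W\rangle^2\le\|H\|_F^2$ for all $H$. Let $\bar W,\bar W'$ be the means of two independent batches of $n\ge\sqrt\Delta$ copies. With $\rho=\log(4n(m_1+m_2))$,*
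$$\mathbb E\|\bar W\bar W'^\top-GG^\top\|_{\rm op}^2\lesssim\rho^4\sqrt\Delta/n.$$

*Proof.* Put $\Lambda=\mathbb EW^\top W$. Taking $H=G$ gives $\|G\|_F\le1$. Taking $H$ of rank one and summing gives $\Lambda\preceq m_1I$, and also $\mathbb EWSW^\top\preceq(\operatorname{tr}S)I$ for every $S\succeq0$. Moreover, $\operatorname{tr}\Lambda\le\Delta$ and $m_1\le\sqrt\Delta\le n$. We apply (10) three times.

First take $X=W\Lambda^{1/2}$. Then $\nu(X)\le\Delta$, $\|X\|_{\rm op}^2\le m_1\Delta$ and $\|\mathbb EX\|_{\rm op}^2\le m_1$. Hence
$$\mathbb E\|\bar W'\Lambda^{1/2}\|_{\rm op}^2\lesssim m_1+\rho^2\Delta/n.$$

Second, condition on the first batch $W_1,\dots,W_n$. Let $X$ be block diagonal with blocks $W_iW^\top$, where $W$ is a member of the second batch. Since $\mathbb E\|W_iW^\top\|_F^2=\operatorname{tr}(W_i\Lambda W_i^\top)$, we have $\nu(X)\le m_1\Delta$. Also $\|X\|_{\rm op}^2\le\Delta^2$ and $\|\mathbb EX\|_{\rm op}^2\le\Delta$. Hence
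$$\mathbb E\max_i\|W_i\bar W'^\top\|_{\rm op}^2\lesssim\rho^2\Delta.$$

Third, condition on $\bar W'$ and take $X=W\bar W'^\top$. Then $\nu(X)\le\|\bar W'\|_F^2+\|\bar W'\Lambda^{1/2}\|_{\rm op}^2$. We have $\mathbb E\|\bar W'\|_F^2\le1+\Delta/n$. Averaging over $\bar W'$ and using the two previous bounds gives
$$\mathbb E\|(\bar W-G)\bar W'^\top\|_{\rm op}^2\lesssim\rho^4(m_1/n+\Delta/n^2).$$

The remaining term satisfies $\mathbb E\|G(\bar W'-G)^\top\|_F^2\le\operatorname{tr}(G\Lambda G^\top)/n\le m_1/n$. Both $m_1/n$ and $\Delta/n^2$ are at most $\sqrt\Delta/n$. ∎

**Lemma 9.** *Let $U'\subseteq\mathcal H_{0,t_{j-1}}$ be the feature space of a given skeleton, or $U'=\mathbb R$ if $j=1$. Put $\Pi=P_{U'}\otimes I$ on $\mathcal H_{0,t_j}$. With probability at least $1-\delta/(3T)$, a $\tau$-skeleton of $g=\Pi f_j$ can be computed from*
$$V^{(k+1)/2}\,\mathrm{poly}(T,1/\tau,1/\delta,\log V)$$
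*fresh traces, in time polynomial in this number.*

*Proof.* The rank of $\Pi$ is at most $2Tr^2V^{k+1}$. Put $\Delta=8Tr^2V^{k+1}/\tau^2$ and
$$\widetilde Z=\Pi Z\cdot\mathbf 1\{\|\Pi Z\|^2\le\Delta\},\qquad\tilde g=\mathbb E\widetilde Z.$$
By Markov's inequality, truncation occurs with probability at most $\tau^2/4$. Cauchy–Schwarz and (4) then give $\|\tilde g-g\|\le\tau/2$. The vector $\widetilde Z$ still satisfies the second-moment bound in (4), so $\|\tilde g\|\le1$.

Suppose that $L_{i-1}$ has been found. Contract $\widetilde Z$ with an orthonormal basis of $L_{i-1}\otimes\mathbb R^V$. The result is a matrix $W$ with at most $rV$ rows and $V^T$ columns, which satisfies the hypotheses of Lemma 8. The matrix $\Gamma=(\mathbb EW)(\mathbb EW)^\top$ represents the quadratic form $\varphi\mapsto\|\tilde g(\varphi,\cdot)\|^2$ and has trace at most one.

Use two fresh batches of size $\sqrt\Delta\,\mathrm{poly}(T,1/\tau,1/\delta,\log V)$, and let $\hat\Gamma$ be the symmetric part of $\bar W\bar W'^\top$. By Lemma 8 and Markov's inequality, $\|\hat\Gamma-\Gamma\|_{\rm op}\le\tau^2/16$ with probability at least $1-\delta/(6T^2)$.

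Let $L_i$ be spanned by the eigenvectors of $\hat\Gamma$ with eigenvalue above $\tau^2/8$, and let $D_i$ be spanned by the others.

- On unit vectors of $L_i$, the form $\Gamma$ is at least $\tau^2/16$. Thus $\dim L_i\le r$.
- On unit vectors of $D_i$, it is at most $3\tau^2/16$. Thus $\|g(\varphi,\cdot)\|\le\tau/2+\tau/2=\tau$.

Construct $R_{m-1}$ and $D'_m$ in the same way from the right. Abort if any $L_i$ or $R_m$ has dimension above $r$. A union bound over at most $2T$ steps gives the success probability.

For the running time, store each basis by its coefficients in the preceding basis. Every basis vector of a feature space is then a tensor train: its value at $x$ is a product of matrices of size at most $r$, one for each $x_i$. The vector $\Pi e_x$ is a sum of at most $2Tr^2V$ tensor trains. Each entry of $\bar W\bar W'^\top$ is therefore a sum of polynomially many contractions of four tensor trains. One pass over the positions computes each contraction in polynomial time. ∎

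### A.4 proofs of theorems, propositions and the corollary

**Proof of Theorem 1.** Take $\eta=\varepsilon/(4TdK^4)$ and define $\tau$ by (7). Start with $U_0=\mathbb R$. For $j=1,\dots,J$:

1. Put $\Pi_j=P_{U_{j-1}}\otimes I$.
2. Compute a $\tau$-skeleton of $\Pi_jf_j$ by Lemma 9.
3. Let $U_j$ be its feature space.

The projection $\Pi_j$ is computed from samples whose law depends only on $\ell_1,\dots,\ell_{j-1}$. It is therefore independent of $\ell_j$, and Lemma 7 applies conditionally on $\Pi_j$. With probability at least $1-2\delta/3$, all skeletons are correct and Lemma 7 holds at every smoothed checkpoint. Assume this event.

Define positive semidefinite $d\times d$ matrices by
$$u^\top S_ju=\|(I-P_{U_j})F_{t_j}^u\|^2,\qquad u^\top S_j^-u=\|(I-\Pi_j)F_{t_j}^u\|^2.$$
Then $S_0=0$. We have $F_{t_j}(x,w)=B_wF_{t_{j-1}}(x)$, and $\Pi_j$ acts only on $x$. Hence
$$S_j^-=\sum_wB_wS_{j-1}B_w^\top.$$
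At every smoothed checkpoint, Lemma 7 gives $S_j\preceq S_j^-+\eta I$. Unrolling this recursion bounds $S_j$ by a sum of at most $T$ matrices of the form $\eta\sum_wB_wB_w^\top$. By (3), each has trace at most $\eta dK^2$. Therefore
$$\operatorname{tr}S_j\le\eta TdK^2\ \text{ at smoothed checkpoints},\qquad\operatorname{tr}S_J^-\le\eta TdK^2.$$
Let $\Phi_j(x)$ list an orthonormal basis of $U_j$, evaluated at $x$ and divided by $\sqrt{p(x)}$. The best linear reconstruction of $b_{t_j}$ from $\Phi_j$ has mean squared error at most $\operatorname{tr}S_j\le\varepsilon$. This proves (ii).

For (i), put $f=f_J$ and $g=\Pi_Jf$. Then
$$\|f-g\|^2=\ell_J^\top S_J^-\ell_J\le\eta TdK^4=\varepsilon/4.$$
Let $f^\perp=(I-P_{L_T})f$, where $L_T$ comes from the last skeleton. By (5), $f^\perp=\sum_i(P_{D_i}\otimes I)f$. At each cut, $f$ is a sum of $d$ products $\alpha\otimes\gamma$ with $\|\alpha\|\le K$ and $\|\gamma\|\le K^2$. The skeleton property gives
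$$|\langle g,f^\perp\rangle|\le TdK^3\tau\le\varepsilon/8.$$
The calculation (9) now yields $\|f^\perp\|^2\le\varepsilon/2$. Since $L_T\subseteq U_J$, we also have $\|(I-P_{U_J})f\|^2\le\varepsilon/2$.

Let $\hat f$ be the mean of $\lceil6\dim U_J/(\varepsilon\delta)\rceil$ fresh copies of $P_{U_J}Z$, or zero if $U_J=\{0\}$. By (4) and Markov's inequality, $\|\hat f-P_{U_J}f\|^2\le\varepsilon/2$ with probability at least $1-\delta/3$. The two errors are orthogonal, so $\hat y=\hat f/\sqrt p$ satisfies (i). Since $1/\tau$ is polynomial in the stated parameters, Lemma 9 gives the sample and time bounds. ∎

**Proof of Proposition 2.** Write the two operations as $0,1$. Let $b_0=1$ and $A_{t,a}=z_t^a$, where $z_t\in\{-1,1\}$ and $z_1=-1$. Let $\ell_T=1$, and let the other $\ell_t$ be independent and uniform on $[0,\sigma]$. Draw the hints independently given the operations.

Fix $x_2,\dots,x_T$. Changing $x_1$ negates the answer. It changes the law of each intermediate hint by at most $\sigma$ in total variation, and their joint law by at most $T\sigma=1/T$. The two values of $x_1$ are equally likely, so the accuracy is at most $(1+1/T)/2$. ∎

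**Proof of Proposition 3.** Take $b_0=1$, $A_{t,a}=z_a$, a single checkpoint at $T=k$, and $\ell_1=1/2$. The traces are noisy $k$-XOR samples. If (i) holds, the sign of $\hat y$ differs from $b_T$ with probability at most $4\varepsilon$. It therefore predicts a fresh label with probability above $0.7$. For uniform labels this probability is $1/2$. A constant number of additional samples distinguishes the two cases, contradicting the conjecture with $\gamma/2$ in place of $\gamma$. ∎

**Proof of Theorem 4.** Take $\eta=\min(\lambda/2,\varepsilon/d)$ and define $\tau$ by (7). Apply Lemma 7 with $\Pi=I$ at every smoothed checkpoint. This needs no independence between checkpoints. With probability at least $1-\delta/3$, every $\tau$-skeleton of each such $f_j$ has a feature space $U_j$ with $S_j\preceq\eta I$. This gives (ii) once the skeletons are found.

The function $F_{t_j}^u$ depends only on the component of $u$ in the range of $\mathbb E\,b_{t_j}b_{t_j}^\top$. For $1\le j<J$ and $u$ in this range, $\eta|u|^2\le\frac12\|F_{t_j}^u\|^2$. Hence
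$$\|F_{t_j}^u\|^2\le2\,\|P_{U_j}F_{t_j}^u\|^2\qquad\text{for all }u. \tag{11}$$
This also holds for $j=0$, with $U_0=\mathbb R$.

Suppose that $U_0,\dots,U_{j-1}$ have been found. We estimate $f_j$ by a backward pass with accuracy $\xi=\tau/(6T)$. Start with $Y_j=\mathbb R$. For $i=j,\dots,1$, we are given $Y_i\subseteq\mathcal H_{t_i,t_j}$ of dimension at most $d$.

View $H=(I\otimes P_{Y_i})f_j$ as a matrix with rows indexed by the first $t_{i-1}$ operations. Its columns have the form $F_{t_{i-1}}^u$. The matrix $G=P_{U_{i-1}}H$ thus has rank at most $d$. It is the projection of $f_j$ onto the known space $U_{i-1}\otimes\mathcal H_{t_{i-1},t_i}\otimes Y_i$, whose dimension is at most $2Tr^2dV^{k+1}$. By (4), a projected sample mean $\hat G$ from $V^{k+1}\mathrm{poly}(T,d,1/\tau,1/\delta)$ fresh traces satisfies $\|\hat G-G\|_F\le\xi$, except with probability $\delta/(3T^2)$.

Let $Y_{i-1}\subseteq\mathcal H_{t_{i-1},t_i}\otimes Y_i$ be the row space of a best approximation of $\hat G$ of rank at most $d$. Then $\|G(I-P_{Y_{i-1}})\|_F\le2\xi$. Applying (11) to each column gives $\|H(I-P_{Y_{i-1}})\|_F\le3\xi$. Because the spaces are nested, $HP_{Y_{i-1}}=(I\otimes P_{Y_{i-1}})f_j$. Each step therefore loses at most $3\xi$ in norm.

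At $i=1$ we have $G=H$, so $\hat G$ is within $3T\xi=\tau/2$ of $f_j$. Project it onto the unit ball, which does not increase this distance. The result is a tensor train of size polynomial in $n$. Run the construction in Lemma 9 on its exact Gram matrices, in place of those of $\tilde g$. This produces a $\tau$-skeleton of $f_j$ and completes the induction.

For $j=J$, the estimate itself gives (i). There are at most $T^2$ estimation steps, so the total failure probability is below $\delta$. ∎

**Proof of Corollary 5.** Let $h$ be the function of the last $c$ operations that gives the state, and put $\beta=\mathbb Eh$. Fix a string $w$ of length $t\le c$. The conditional mean of the final state, given that the sequence ends in $w$, is the same for all lengths at least $c$. Computing it at length $c+t$ gives
$$\mathbb E[b_T\mid\text{the last $t$ operations are }w]=A_{w_t}\cdots A_{w_1}\beta.$$
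Thus the last $t$ operations and the answer to question $j$ form a sample of the task that starts at $\beta$ and has readout $\ell_j$ at time $t$. This task satisfies (1), using Jensen's inequality for the first bound. Its state at time $c$ is $h$.

Apply Theorem 1 to this task with $k=\lceil c/Q\rceil$ and $t_j=\min(jk,c)$, accuracy $\varepsilon/(2K^2)$ and failure probability $\delta/2$. It uses $\lceil c/k\rceil\le Q$ questions, all of them smoothed. By (ii), the span of the last features approximates every $\langle\ell_q,h\rangle$ with mean squared error at most $\varepsilon/2$.

Estimate each of these $Q$ projections by a sample mean, as at the end of the proof of Theorem 1. Collecting enough examples of each question costs a further polynomial factor. The resulting predictors and their targets depend only on the last $c$ operations, so the guarantee holds at every length at least $c$. ∎
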